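\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Un}{\mathsf{U}(n)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
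\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{On Exact Quantum Lower Complexity Bounds for\\ Quadratic Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a quantum computer can solve a quadratic saddle point problem $\min_x\max_yF(x,y)$ when it may query the exact gradient in superposition, at many points per round. In high dimension it gains nothing. For every class of such problems that is closed under rotations, direct sums and scaling of the linear term, and for every $T$, the optimal worst-case error after $T$ quantum rounds equals that of a classical linear span method with fixed coefficients. In particular, no quantum algorithm saves a single query over the Chebyshev iteration on regularized bilinear problems, positive definite linear systems or general linear systems. For smoothness constants $L_x,L_y,L_{xy}$ and strong convexity and concavity constants $\mu_x,\mu_y$, the quantum query complexity is $\Theta(K\ln(1/\epsilon))$ with $K^2=L_x/\mu_x+L_{xy}^2/(\mu_x\mu_y)+L_y/\mu_y$. Earlier quantum bounds for real linear oracles were tight only up to logarithmic factors. A second argument shows that in dimension $d$ the complexity for mean-square error is $\Theta(\min\{d,K\ln(1/\epsilon)\})$. We also obtain the tight bound for convex-concave problems. The main tool is a zero-chain property for quantum algorithms with linear oracles, which we derive from the Pieri rule for the unitary group.
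\end{abstract}

\section{Introduction}
This paper concerns the number of gradient queries that a quantum computer needs to solve the saddle point problem
\begin{equation}\label{prob}
\min_x\max_y\ F(x,y):=\tfrac12x^\top Px+x^\top Ay-\tfrac12y^\top Qy+a^\top x-b^\top y,\qquad P,Q\succeq0 .
\end{equation}
Regularized least squares, equality constrained quadratic programs and nonsingular linear systems all have this form. We write $z=(x,y)\in\R^d$ and
\[
F(z)=\tfrac12z^\top Mz+c^\top z,\qquad M=\begin{pmatrix}P&A\\A^\top&-Q\end{pmatrix},\qquad c=\begin{pmatrix}a\\-b\end{pmatrix}.
\]
The matrix $M$ is always assumed invertible, so the saddle point is $z^*=-M^{-1}c$. Algorithms know $c$ and must learn about $M$ through queries. Two problem classes will serve as the main examples.

\begin{definition}[Problem class $\cQ(L_x,L_y,L_{xy},\mu_x,\mu_y)$]
This class consists of the problems \eqref{prob}, of any dimension, with $\mu_xI\preceq P\preceq L_xI$, $\mu_yI\preceq Q\preceq L_yI$ and $\|A\|_2\le L_{xy}$. For $\mu_x,\mu_y>0$ we put
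\[
K:=\sqrt{\frac{L_x}{\mu_x}+\frac{L_{xy}^2}{\mu_x\mu_y}+\frac{L_y}{\mu_y}} .
\]
\end{definition}

\begin{definition}[Bilinear class $\cQ_{\rm b}(L_{xy},\mu_x,\mu_y)$]
This is the subclass with $P=\mu_xI$, $Q=\mu_yI$ and $a=0$. Only $A$ is unknown. Proximal mappings of the separable terms therefore require no queries, and lower bounds for this class also hold for proximal algorithms.
\end{definition}

Zhang, Hong and Zhang \cite{ZHZ} proved the lower bound $\Omega(K\ln(1/\epsilon))$ using instances from the first class, and its analogue for proximal methods using instances from the second. They first treat algorithms whose iterates stay in the span of the observed gradients. They then reach all deterministic algorithms by rotating the instance after each query, following \cite{Nem}. This second step turns a statement about a family of methods into a statement about the problem, and it relies on an adversary who sees the queries. A quantum algorithm can query all points at once. Linear structure is known to make this powerful: one quantum evaluation of a linear function reveals all its coefficients \cite{Jordan}.

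We show that the linear span assumption nevertheless loses nothing. Our main result (Theorems \ref{thm:lift} and \ref{thm:equal}) is the identity
\[
\text{optimal error of $T$ quantum rounds}\ =\ \text{optimal error of $T$ linear span iterations}.
\]
It holds for every class of problems \eqref{prob} closed under rotations, direct sums and scaling of $c$. The error may be the distance to $z^*$, the gradient norm or the duality gap. The quantum algorithm may make any fixed number of queries per round and may succeed with any fixed positive probability.

The identity transfers span-based lower bounds with their constants. It gives the exact quantum query complexity of $\cQ_{\rm b}$ and of linear systems (Theorem \ref{thm:exact}), and the complexity
\[
\Theta\left(K\ln\frac1\epsilon\right)\quad\text{for }\cQ(L_x,L_y,L_{xy},\mu_x,\mu_y).
\]
These results use instances of dimension roughly $T^3$. By a different argument (Theorem \ref{thm:dim}) we obtain, for mean-square error and without any relation between the parameters, the complexity
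\[
\Theta\left(\min\left\{d,\ K\ln\frac1\epsilon\right\}\right)\quad\text{in dimension }d .
\]

The deterministic theory goes back to Nemirovsky and Yudin \cite{NY,Nem}. Lower bounds for saddle point problems appear in \cite{OX,Ibrahim,ZHZ}. For bilinear coupling they are matched by the proximal method of \cite{CP} and by the gradient methods of \cite{KGR,THO,JST}. For nonlinear coupling, Podlipnova et al.\ \cite{Pod} recently showed that a further term must be added to $K$.

For randomized algorithms, a linear oracle is difficult to handle because its answer at any point depends on all the hidden directions. Braverman et al.\ \cite{BHSW} treated it with the Wishart ensemble, and Chewi et al.\ \cite{Chewi} by a reduction to block Krylov methods. Derezi\'nski, Epperly and Meyer \cite{DEM} proved that $\Omega(\kappa\ln(1/\epsilon))$ products are needed for linear systems of condition number $\kappa$. Randomized bounds for saddle point problems are given in \cite{Pod}, where the levels of a quadratic chain are rotated independently. We use the same kind of random instance. All these proofs condition on the transcript of queries and answers, which a quantum algorithm does not have.

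For quantum algorithms, Garg et al.\ \cite{GKNS} proved near-optimal bounds in smooth convex optimization. Their functions are locally independent of the undiscovered directions, which is impossible for a quadratic. Matrix-vector queries were studied over finite fields in \cite{CHL}. The results closest to ours are from 2026. Childs \cite{Childs} showed that $\Omega(d/\log d)$ real matrix-vector queries are needed to find a column of the inverse of a positive definite matrix to inverse-polynomial accuracy. Augustino et al.\ \cite{Aug}, whose oracle model we adopt, proved a bound of order $\min\{d,\sqrt\kappa\}$, up to logarithmic factors, for quadratics of condition number $\kappa$. Our bounds have no logarithmic loss, include the factor $\ln(1/\epsilon)$, allow parallel queries, and are exact in high dimension. The algorithm of \cite{HHL} addresses a different task, in which the output is a quantum state rather than a vector.

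The starting point of both our proofs is that a query raises the rank of the Fourier frequencies of the state by a bounded amount, as in \cite{CHL,Childs,Aug}. Rank counts queries but does not record their order. To use the order, we remove one round at a time, as in pointer chasing \cite{KNTZ}. We place the random oracle in a quantum register \cite{Amb,Zhandry} and decompose that register into irreducible representations, as in the learning of unitaries \cite{Bisio}. We then dominate all invariant operators by a single one, in the spirit of the postselection technique \cite{CKR}. High moments are handled in the symmetric subspace \cite{Harrow}.

\medskip
\textbf{Organization.} Section \ref{sec:alg} defines the error measures and the algorithm classes. Section \ref{sec:main} constructs the random instance and proves the main identity. Section \ref{sec:sc} gives explicit bounds for strongly convex and strongly concave problems and for linear systems. Section \ref{sec:cc} treats convex-concave problems, and Section \ref{sec:end} concludes. The arguments that use representation theory are in the appendices.

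\section{The first-order algorithm classes}\label{sec:alg}

\subsection{Error measures and the duality gap}
A \emph{rotation} replaces $(M,c)$ by $(GMG^\top,Gc)$, where $G$ is orthogonal and acts separately on $x$ and $y$. The \emph{direct sum} of $F$ and $F'$ is $F(x,y)+F'(x',y')$, minimized over $(x,x')$ and maximized over $(y,y')$. We call a class \emph{admissible} if it is closed under rotations, direct sums and the maps $c\mapsto\alpha c$ with $\alpha\ge0$. Both $\cQ$ and $\cQ_{\rm b}$ are admissible.

An \emph{error measure} on such a class has the form
\[
\cE_F(z)=(z-z^*)^\top C_M(z-z^*),\qquad C_M\succ0,\quad C_{GMG^\top}=GC_MG^\top,\quad C_{M\oplus M'}=C_M\oplus C_{M'} .
\]
One example is $\|\nabla F(z)\|^2$. When $\mu_x,\mu_y>0$, two others are the weighted squared distance
\[
\cD(z):=\mu_x\|x-x^*\|^2+\mu_y\|y-y^*\|^2
\]
and the duality gap $\Delta(z):=\max_{y'}F(x,y')-\min_{x'}F(x',y)$. Indeed,
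\[
\Delta(z)=\tfrac12(x-x^*)^\top(P+AQ^{-1}A^\top)(x-x^*)+\tfrac12(y-y^*)^\top(Q+A^\top P^{-1}A)(y-y^*)\ge\tfrac12\cD(z).
\]
Thus a lower bound on $\cD$ also bounds the duality gap.

\subsection{Linear span algorithm class}
\begin{definition}[Linear span algorithm class]
Let $\cH_x^0=\Span\{a\}$, $\cH_y^0=\Span\{b\}$, and
\[
\cH_x^{t+1}=\cH_x^t+P\cH_x^t+A\cH_y^t,\qquad \cH_y^{t+1}=\cH_y^t+Q\cH_y^t+A^\top\cH_x^t .
\]
A linear span algorithm with $T$ iterations outputs a point of $\cH^T:=\cH_x^T\times\cH_y^T$.
\end{definition}

These are the search spaces of \cite{ZHZ}, with the index shifted by one because $c$ is known. The space $\cH^T$ is spanned by the vectors
\begin{equation}\label{words}
S_tMS_{t-1}M\cdots MS_0c,\qquad 0\le t\le T,
\end{equation}
where each $S_i$ is the projection onto the $x$ block or onto the $y$ block. A \emph{fixed-coefficient method} outputs a linear combination $z_\theta(F)$ of these vectors, with coefficients $\theta$ that do not depend on $F$. It can be run in $T$ rounds of at most $2^T$ gradient queries each, in any dimension. The next example needs only one query per round.

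\begin{example}[Chebyshev iteration]\label{ex:cheb}
Let $H$ be symmetric with spectrum in $[\mu,\chi\mu]$, where $\mu>0$ and $\chi>1$. Let $r_j$ be the Chebyshev polynomial of degree $j$ for this interval, normalized by $r_j(0)=1$. Its maximum modulus on the interval is
\begin{equation}\label{tau}
\tau_j(\chi)=\frac{2q^j}{1+q^{2j}},\qquad q=q(\chi):=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
\end{equation}
Given $Hy^*$, the point $\hat y=(I-r_j(H))y^*$ is computed with $j-1$ products by $H$. It satisfies $\|\hat y-y^*\|\le\tau_j(\chi)\|y^*\|$.
\end{example}

\subsection{Quantum algorithm class}
\begin{definition}[Quantum algorithm with $T$ rounds of $p$ queries]\label{def:quantum}
Let $T,p\ge1$. Equip $\Omega=(\R^d\times\R^d)^p$ with any $\sigma$-finite Borel measure, and let $\cW$ be any separable Hilbert space. The state space is $\cK=L^2(\Omega;\cW)$. One round applies the unitary
\[
(O_F\psi)(\omega)=\exp\Big(i\sum_{l=1}^pu_l^\top\nabla F(z_l)\Big)\psi(\omega),\qquad \omega=(z_1,u_1,\dots,z_p,u_p).
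\]
The algorithm prepares the state
\begin{equation}\label{state}
V_TO_FV_{T-1}\cdots V_1O_F\psi_0
\end{equation}
and measures it with a positive operator-valued measure $\Gamma$ on $\R^d$. The outcome is its output $\hat z=(\hat x,\hat y)$. The unit vector $\psi_0$, the unitaries $V_t$ and $\Gamma$ are arbitrary. They may depend on the dimensions, the problem class and $c$, but not on $M$.
\end{definition}

With Lebesgue measure in $u$, a Fourier transform turns a query into the usual gradient oracle $|z,h\rangle\mapsto|z,h+\nabla F(z)\rangle$. Replacing $u$ by $-u$ gives the inverse query, and $u=0$ gives an idle query. Taking $u$ proportional to $z$ gives a query to the function value. Each product by $P$, $Q$, $A$ or $A^\top$ takes one query. Precision, memory and computation between queries are unlimited.

\begin{remark}[Digital and classical algorithms]\label{rem:digital}
Consider an oracle that accepts finitely many query points and returns the gradient rounded down to a grid. To simulate it, prepare $h$ in a state supported on $[0,\eta]^d$, add the gradient, copy out the required digits, and subtract the gradient. For each $F$ this is exact once $\eta$ is small enough. By dominated convergence, our lower bounds therefore apply to digital quantum algorithms with $2T$ in place of $T$. A classical randomized algorithm that reads finitely many digits does not need the subtraction, so the bounds apply to it unchanged.
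\end{remark}

\section{Lower bound for quantum algorithms}\label{sec:main}

\subsection{The worst-case instance}
Fix any problem $F=(M,c)$ on $\R^d$ and an integer $T\ge1$. We turn $F$ into a random problem that is as hard for quantum algorithms as $F$ is for linear span algorithms.

Split $\R^d$ into the orthogonal \emph{levels}
\[
E_0=\cH^0,\qquad E_t=\cH^t\cap(\cH^{t-1})^\perp\quad(1\le t\le T),\qquad E_{T+1}=(\cH^T)^\perp .
\]
Let $\Pi_t$ be the orthogonal projection onto $E_t$, and let $w=\max_{t\le T}\dim E_t$. Each $\Pi_t$ acts separately on $x$ and $y$. Since $M$ is symmetric and $M\cH^t\subseteq\cH^{t+1}$, we have $\Pi_tM\Pi_{t'}=0$ whenever $|t-t'|\ge2$.

Let $U=(U_1,\dots,U_{T+1})$ be independent Haar distributed elements of the unitary group $\Un$. We call them \emph{links}. Put $v_t=U_t\cdots U_1e_1$, where an empty product is $I$. We regard $\R^d\otimes\C^n$ as a real space of dimension $2nd$ with inner product $\langle u,z\rangle=\re u^\dagger z$, where $\dagger$ is the conjugate transpose. Define the problem $F_U=(M_U,c\otimes e_1)$ by
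\[
G_U=\sum_{t=0}^{T+1}\Pi_t\otimes(U_t\cdots U_1),\qquad M_U=G_U(M\otimes I)G_U^\dagger .
\]
Because $c\in E_0$, the map $G_U$ fixes $c\otimes e_1$. Hence $F_U$ is a rotation of the direct sum of $(M,c)$ and $2n-1$ copies of $(M,0)$. It belongs to every admissible class that contains $F$, and its linear term does not depend on $U$. Its saddle point is $z_U^*=Jz^*$, where $J$ is the isometry
\[
Jz:=G_U(z\otimes e_1)=\sum_{t=0}^{T+1}\Pi_tz\otimes v_t .
\]
For $f\in\R^d$ and $z\in\R^d\otimes\C^n$ we write $z[f]:=(f^\top\otimes I)z\in\C^n$.

\begin{lemma}\label{lem:phase}
Up to a phase that does not depend on $U$, one round of $p$ queries to $F_U$ multiplies the state at $\omega$ by
\begin{equation}\label{phase}
\exp\Big(i\sum_{t}\re\tr\big(U_tW_t(\omega)\big)\Big),
\end{equation}
where the matrices $W_t(\omega)$ are measurable in $\omega$, do not depend on $U$, and have rank at most $2wp$.
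\end{lemma}
\begin{proof}
The block tridiagonal form of $M$ gives
\[
M_U=\sum_{t=0}^{T+1}\Pi_tM\Pi_t\otimes I+\sum_{t=1}^{T+1}\big(\Pi_tM\Pi_{t-1}\otimes U_t+\Pi_{t-1}M\Pi_t\otimes U_t^\dagger\big).
\]
Write $\Pi_tM\Pi_{t-1}=\sum_{j=1}^wf_jg_j^\top$. The part of $\langle u,M_Uz\rangle$ that involves $U_t$ is $\re\tr(U_tW)$ with
\[
W=\sum_{j=1}^w\big(z[g_j]\,u[f_j]^\dagger+u[g_j]\,z[f_j]^\dagger\big).
\]
It remains to add these matrices over the $p$ queries.
\end{proof}

The phase that does not depend on $U$ can be absorbed into the unitaries $V_t$.

\subsection{Lower bounding the error}
A classical algorithm can follow the links and find $v_t$ in round $t$. The central lemma says that a quantum algorithm cannot get even one link ahead.

\begin{lemma}[Quantum zero-chain property]\label{lem:chain}
Consider a state of the form \eqref{state} with $T$ rounds. Suppose that each round multiplies by \eqref{phase}, with $T+1$ independent Haar links and matrices $W_t(\omega)$ of rank at most $s$. If a measurement of this state outputs a unit vector $\zeta\in\C^n$, then for every integer $m\ge1$,
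\[
\E\,|\zeta^\dagger v_{T+1}|^{2m}\le(m+1)^{2sT(T+1)}\Big/\binom{n+m-1}{m}.
\]
\end{lemma}

The proof is in Appendix \ref{app:chain}. Its idea is to simulate the last link in an additional quantum register. We show that any ability to predict $U_{T+1}v_T$ is dominated by an ability to predict $v_T$ from that register alone. The final queries to the other links do not act on this register, so they can be dropped. This removes one link and one round, at a cost that is only polynomial in $m$.

\begin{theorem}\label{thm:lift}
Let $\delta\in(0,1)$ and $\gamma=\delta/(1-\delta)$. Run any quantum algorithm with $T$ rounds of $p$ queries on $F_U$. Except with probability at most
\begin{equation}\label{fail}
2d\,n^{4wpT(T+1)}\,2^{-\delta n/2}
\end{equation}
over $U$ and the measurement, its output satisfies
\begin{equation}\label{lift1}
\|\hat x-x_U^*\|^2\ge(1-\delta)\dist^2(x^*,\cH_x^T),\qquad \|\hat y-y_U^*\|^2\ge(1-\delta)\dist^2(y^*,\cH_y^T),
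\end{equation}
and, for every error measure $\cE$,
\begin{equation}\label{lift2}
\cE_{F_U}(\hat z)\ge\frac{1}{1+\gamma\cond(C_M)}\ \min_{z\in\cH^T}\cE_F(z).
\end{equation}
\end{theorem}
\begin{proof}
Put $m=\lfloor\delta n/2\rfloor$. We may assume $m\ge1$, since otherwise \eqref{fail} exceeds one. Choose an orthonormal basis of $E_{T+1}$ whose members each lie in the $x$ block or in the $y$ block. For a basis vector $f$, apply Lemma \ref{lem:chain} with $s=2wp$ to $\zeta=\hat z[f]/\|\hat z[f]\|$, taking $\zeta=e_1$ if $\hat z[f]=0$. We have $m+1\le n$ and $\binom{n+m-1}{m}\ge(n/m)^m$. Markov's inequality therefore gives
\[
\Pr\big(|\zeta^\dagger v_{T+1}|^2>\delta\big)\le n^{4wpT(T+1)}\Big(\frac{m}{\delta n}\Big)^m\le2\,n^{4wpT(T+1)}\,2^{-\delta n/2}.
\]
Outside an event of probability at most \eqref{fail}, every basis vector thus satisfies
\begin{equation}\label{good}
|v_{T+1}^\dagger\hat z[f]|^2\le\delta\|\hat z[f]\|^2 .
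\end{equation}

Decompose $\hat z=J\bar z+z^\perp$, with $z^\perp=(x^\perp,y^\perp)$ orthogonal to the range of $J$. For a basis vector $f$ we have $Jf=f\otimes v_{T+1}$. Hence
\[
f^\top\bar z=\re v_{T+1}^\dagger\hat z[f],\qquad \|z^\perp[f]\|^2=\|\hat z[f]\|^2-(f^\top\bar z)^2 .
\]
By \eqref{good}, $(f^\top\bar z)^2\le\gamma\|z^\perp[f]\|^2$. Summing over the basis vectors of each block yields
\[
\dist^2(\bar x,\cH_x^T)\le\gamma\|x^\perp\|^2,\qquad \dist^2(\bar y,\cH_y^T)\le\gamma\|y^\perp\|^2 .
\]
Since $\|\hat x-x_U^*\|^2=\|\bar x-x^*\|^2+\|x^\perp\|^2$, the Cauchy--Schwarz inequality gives
\[
\dist(x^*,\cH_x^T)\le\|\bar x-x^*\|+\sqrt\gamma\,\|x^\perp\|\le\sqrt{1+\gamma}\,\|\hat x-x_U^*\| .
\]
The same holds for $y$. As $1+\gamma=1/(1-\delta)$, this proves \eqref{lift1}.

For \eqref{lift2}, the direct sum structure of $F_U$ gives $\cE_{F_U}(\hat z)\ge\cE_F(\bar z)+\lambda_{\min}(C_M)\|z^\perp\|^2$. Consequently
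\[
\min_{z\in\cH^T}\sqrt{\cE_F(z)}\le\sqrt{\cE_F(\bar z)}+\sqrt{\gamma\lambda_{\max}(C_M)}\,\|z^\perp\|\le\sqrt{1+\gamma\cond(C_M)}\,\sqrt{\cE_{F_U}(\hat z)} .\qedhere
\]
\end{proof}

\begin{remark}[Dimension]\label{rem:dim}
The explicit instances to which we apply Theorem \ref{thm:lift} have $w\le2$ and $d=O(T)$. Then $n=O(\delta^{-1}pT^2\ln(2pT/\delta))$ makes \eqref{fail} smaller than $0.01$, and $F_U$ has dimension $O(\delta^{-1}pT^3\ln(2pT/\delta))$. For fixed $T$ and $\delta$, the number of queries per round may thus be within a logarithmic factor of the dimension.
\end{remark}

\subsection{Tightness of the bound}
The bound of Theorem \ref{thm:lift} is attained on every admissible class, even when its value is not known explicitly.

\begin{theorem}\label{thm:equal}
Let $\cC$ be an admissible class with error measures $\cE$ and $\cE'$. Let $T\ge1$, and suppose that
\[
\epsilon_T:=\sup_{F\in\cC,\ c\ne0}\ \min_{z\in\cH^T}\frac{\cE_F(z)}{\cE'_F(0)}
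\]
is finite, as it always is when $\cE=\cE'$.
\begin{enumerate}
\item[(a)] A single fixed-coefficient method satisfies $\cE_F(z_\theta(F))\le\epsilon_T\,\cE'_F(0)$ for all $F\in\cC$.
\item[(b)] For all $\epsilon<\epsilon_T$, $p\ge1$ and $\eta>0$, there is a distribution on $\cC$ under which every quantum algorithm with $T$ rounds of $p$ queries achieves $\cE_F(\hat z)\le\epsilon\,\cE'_F(0)$ with probability at most $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (b), choose $F\in\cC$ whose ratio exceeds $\epsilon$. Note that $\cE'_{F_U}(0)=\cE'_F(0)$. Apply \eqref{lift2}, taking first $\delta$ small and then $n$ large.

For (a), the case $c=0$ is trivial, and by scaling we may restrict attention to problems with $\cE'_F(0)=1$. The function $\phi_F(\theta)=\cE_F(z_\theta(F))$ is a convex quadratic. Its minimum is at most $\epsilon_T$, because the vectors \eqref{words} span $\cH^T$. A convex combination $\sum_i\alpha_i\phi_{F_i}$ equals $\phi_F$, where $F$ is the direct sum of the problems $(M_i,\sqrt{\alpha_i}\,c_i)$, and this $F$ again has $\cE'_F(0)=1$. For finitely many $F_i$, the minimax theorem over the simplex therefore gives
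\begin{equation}\label{minimax}
\inf_\theta\max_i\phi_{F_i}(\theta)=\max_\alpha\inf_\theta\sum_i\alpha_i\phi_{F_i}(\theta)\le\epsilon_T .
\end{equation}
Restrict $\theta$ to the orthogonal complement of the common kernel of the linear maps $\theta\mapsto z_\theta(F)$. Consider the closed sets $\{\phi_F\le\epsilon_T+\eta\}$, over all $F$ and all $\eta>0$. By \eqref{minimax}, any finitely many of them intersect. The common kernel is already the intersection of finitely many kernels, so one such finite intersection is compact. Hence all the sets have a common point $\theta$.
\end{proof}

\section{Lower bounds for strongly convex and strongly concave problems}\label{sec:sc}

\subsection{The bilinear class and linear systems}
In the following three cases the optimal error can be written down. The last two are linear systems, expressed in the form \eqref{prob}. We assume $\chi>1$.
\begin{center}
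\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
&Problem class&$\chi$&$j$\\ \hline
(i)&$\cQ_{\rm b}(L_{xy},\mu_x,\mu_y)$&$1+L_{xy}^2/(\mu_x\mu_y)$&$\lfloor T/2\rfloor+1$\\
(ii)&$Qy=-b$ with $I\preceq Q\preceq\kappa I$&$\kappa$&$T+1$\\
(iii)&$Ay=-a$, $A$ square with singular values in $[1,\kappa]$&$\kappa^2$&$\lceil T/2\rceil$
\end{tabular}
\end{center}
In (ii) we take $P=I$, $A=0$ and $a=0$. In (iii) we take $P=Q=0$ and $b=0$, so a query supplies products by both $A$ and $A^\top$.

\begin{theorem}\label{thm:exact}
In each of the three cases, the Chebyshev iteration with $T$ queries guarantees $\|\hat y-y^*\|\le\tau_j(\chi)\|y^*\|$. Conversely, for all $p\ge1$ and $\delta\in(0,1)$ there is a random problem in the class, of dimension $O(\delta^{-1}pT^3\ln(2pT/\delta))$, on which every quantum algorithm with $T$ rounds of $p$ queries has
\[
\|\hat y-y^*\|^2\ge(1-\delta)\,\tau_j(\chi)^2\,\|y^*\|^2>0
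\]
with probability at least $0.99$.
\end{theorem}
\begin{proof}
Let $H$ be $\mu_yI+A^\top A/\mu_x$, $Q$ and $A^\top A$ in the three cases. Its spectrum lies in an interval $[\mu,\chi\mu]$, and $Hy^*$ equals $-b$, $-b$ and $-A^\top a$, respectively. In each case $w\le1$ and
\[
\cH_y^T=\Span\{Hy^*,H^2y^*,\dots,H^jy^*\}.
\]
These vectors are computed with at most $T$ queries. Example \ref{ex:cheb} gives the upper bound.

For the lower bound we use the classical extremal instance; see \cite{Nem}. Let $\xi_0<\dots<\xi_j$ be the points of $[\mu,\chi\mu]$ at which $r_j$ alternately takes the values $\pm\tau_j(\chi)$. Put
\[
H=\mathrm{diag}(\xi_0,\dots,\xi_j),\qquad y_i^*=\Big(\xi_i\prod_{l\ne i}|\xi_i-\xi_l|\Big)^{-1/2}.
\]
This pair occurs in each of the three classes, with a diagonal $A$ or $Q$. For $0\le k<j$,
\[
\big\langle r_j(H)y^*,H^{k+1}y^*\big\rangle=\pm\tau_j(\chi)\sum_{i=0}^j\frac{\xi_i^k}{\prod_{l\ne i}(\xi_i-\xi_l)}=0,
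\]
since the sum is a divided difference of order $j$ of a polynomial of lower degree. Thus $r_j(H)y^*$ is orthogonal to $\cH_y^T$, while $y^*-r_j(H)y^*\in\cH_y^T$. It follows that $\dist(y^*,\cH_y^T)=\tau_j(\chi)\|y^*\|$. Now apply \eqref{lift1} and Remark \ref{rem:dim}.
\end{proof}

Hence the dimension-free quantum query complexity for relative error $\epsilon$ is exactly the smallest $T$ with $\tau_j(\chi)\le\epsilon$. In case (i), $q(\chi)$ is the same number $q$ that governs the proximal lower bound of \cite{ZHZ}.

\subsection{The general quadratic class}
For $\cQ(L_x,L_y,L_{xy},\mu_x,\mu_y)$ with $\mu_x,\mu_y>0$ and $K\ge3$, put
\[
\chi=\max\Big\{\frac{L_x}{\mu_x},\ \frac{L_y}{\mu_y},\ 1+\frac{L_{xy}^2}{\mu_x\mu_y}\Big\},\qquad q=q(\chi).
\]
Then $\chi\ge K^2/3$, and
\begin{equation}\label{qfacts}
\frac{\chi-1}{4}=\frac{q}{(1-q)^2},\qquad \ln\frac1q\le\frac{2}{\sqrt\chi-1}\le\frac9K .
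\end{equation}
By exchanging the two players we may assume that the second or the third term attains the maximum. For a square matrix $B$ with $\|B\|_2\le2$, set $P=\mu_xI$ and
\begin{equation}\label{blocks}
(A,Q)=\begin{cases}
\big(\frac{L_{xy}}2B,\ \mu_yI\big)&\text{if }\chi=1+L_{xy}^2/(\mu_x\mu_y),\\[2pt]
\big(0,\ \mu_yI+\frac{L_y-\mu_y}{4}B^\top B\big)&\text{otherwise.}
\end{cases}
\end{equation}
These matrices satisfy the constraints of the class. In both cases
\begin{equation}\label{H}
H:=Q+A^\top P^{-1}A=\mu_y\Big(I+\frac{q}{(1-q)^2}B^\top B\Big).
\end{equation}

\begin{theorem}\label{thm:five}
Let $K\ge3$. For all $T,p\ge1$ there is a random problem in $\cQ(L_x,L_y,L_{xy},\mu_x,\mu_y)$, of dimension $O(pT^3\ln(2pT))$, on which every quantum algorithm with $T$ rounds of $p$ queries has
\[
2\Delta(\hat z)\ge\cD(\hat z)\ge\tfrac16\,q^{2T+2}\,\cD(0)>0
\]
with probability at least $0.99$. Hence an algorithm that achieves $\cD(\hat z)\le\epsilon\cD(0)$ with probability greater than $0.01$ on every instance needs
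\[
T+1\ge\frac{K}{18}\ln\frac1{6\epsilon}.
\]
\end{theorem}
\begin{proof}
Let $\ell=3(T+1)$, and let $B$ be the $\ell\times\ell$ difference matrix:
\begin{equation}\label{B}
(By)_1=y_1,\qquad (By)_i=y_i-y_{i-1}\quad(i\ge2).
\end{equation}
Put $y_i^*=q^i$. Put $x^*=\frac{L_{xy}(1-q)}{2\mu_xq}y^*$ in the first case of \eqref{blocks}, and $x^*=0$ in the second. Let $c=-Mz^*$. Substituting the first identity of \eqref{qfacts} shows that $a$ and $b$ vanish outside the coordinates $1$ and $\ell$.

The matrices $P,Q,A$ are tridiagonal. Every vector of $\cH_x^T$ or $\cH_y^T$ therefore vanishes on the middle third $T+2\le i\le2T+2$. With $\alpha=q^{2T+2}$, this third carries the fraction $\alpha/(1+\alpha+\alpha^2)\ge\alpha/3$ of both $\|x^*\|^2$ and $\|y^*\|^2$.

In the first case, $\cH^t$ is generated by applying $A$ and $A^\top$ alternately to $a$ and $b$. In the second it is generated by applying $Q$ to $b$. Thus $w\le2$. Apply \eqref{lift1} with $\delta=1/2$ and Remark \ref{rem:dim}. The bound on $T$ follows from \eqref{qfacts}.
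\end{proof}

\subsection{Problems of a prescribed dimension}
We now remove the requirement that the dimension be large. Let $U$ be a single Haar element of $\Un$, and let $x,y\in\C^n\cong\R^{2n}$. Use \eqref{blocks} with
\[
B=I-U,\qquad a=0,\qquad b=-\mu_y\frac{1+q}{1-q}\,e_1 .
\]
By \eqref{H} and the expansion of the Poisson kernel,
\[
y^*=-H^{-1}b=(1-q^2)\big((1+q^2)I-q(U+U^\dagger)\big)^{-1}e_1=\sum_{j\in\mathbb Z}q^{|j|}U^je_1 .
\]
We have $\E U^j=0$ for $j\ne0$, and $\cD(0)\le\langle y^*,Hy^*\rangle=-\langle b,y^*\rangle$. Therefore
\begin{equation}\label{sigma}
\sigma^2:=\E\|y^*\|^2=\frac{1+q^2}{1-q^2}\ge\frac{\sqrt\chi}{2},\qquad \E\,\cD(0)\le\mu_y\sqrt\chi\le2\mu_y\sigma^2 .
\end{equation}

\begin{lemma}\label{lem:hook}
Let a quantum algorithm make $N=pT$ queries to this problem, and suppose that $k:=4N<n$. Then
\[
\E\|\hat y-y^*\|^2\ \ge\ 2\Big(1-\frac kn\Big)\sum_{j>k}\Big(1-\frac kj\Big)q^{2j}\ \ge\ \frac12\Big(1-\frac kn\Big)q^{4k}\sigma^2 .
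\]
\end{lemma}

The proof is in Appendix \ref{app:hook}.

\begin{theorem}\label{thm:dim}
Let $K\ge3$ and $n\ge2$. Consider a quantum algorithm with $N$ queries for the problems in $\cQ(L_x,L_y,L_{xy},\mu_x,\mu_y)$ with $x,y\in\R^{2n}$.
\begin{enumerate}
\item[(a)] If $\E\,\cD(\hat z)\le\epsilon\cD(0)$ on every instance, then $N\ge\min\big\{\frac n8,\ \frac{K}{144}\ln\frac1{8\epsilon}\big\}$.
\item[(b)] If $\cD(\hat z)\le10^{-3}\cD(0)$ with probability at least $2/3$ on every instance, then $N=\Omega(\min\{n,K\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $N\le n/8$, then Lemma \ref{lem:hook} and \eqref{sigma} give $\E\,\cD(\hat z)\ge\frac18q^{16N}\E\,\cD(0)$, where the expectations include $U$. Thus $q^{16N}\le8\epsilon$, and (a) follows from \eqref{qfacts}. Part (b) is proved in Appendix \ref{app:bounded}.
\end{proof}

\subsection{Tightness of the bounds}
Theorem \ref{thm:exact} contains its own upper bound. For the general class, apply \cite[Theorem 2.2]{Pod} with the bilinear coupling $x^\top Ay$. It gives a deterministic method that reaches $\cD(\hat z)\le\epsilon\cD(0)$ with $O(K\ln(1/\epsilon))$ products by $P$, $Q$, $A$ and $A^\top$, for $\epsilon\le1/4$; see also \cite{KGR,THO,JST}. In addition, $d$ queries reveal $M$. For $K\ge3$ and $\epsilon\le10^{-3}$ the quantum query complexity is therefore as follows, with $d=4n$ in the last two cases.

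\textbf{Case 1: unrestricted dimension, bounded error probability.} The complexity is $\Theta(K\ln(1/\epsilon))$, and parallel queries do not reduce the order of the number of rounds.

\textbf{Case 2: dimension $d$, mean-square error.} The complexity is $\Theta(\min\{d,K\ln(1/\epsilon)\})$.

\textbf{Case 3: dimension $d$, bounded error probability.} The complexity is $\Theta(\min\{d,K\ln(1/\epsilon)\})$ if $\epsilon$ is a constant or $d=O(K)$. The same holds if $d$ is at least a large constant times $T^3\ln T$, where $T=K\ln(1/\epsilon)$.

\section{Lower bounds for convex-concave problems}\label{sec:cc}
Without strong convexity the duality gap may be infinite, so we bound the saddle point and restrict the gap accordingly.

\begin{definition}[Problem class $\cQ_0(L_x,L_y,L_{xy},R_x,R_y)$]
For positive parameters, this class consists of the problems in $\cQ(L_x,L_y,L_{xy},0,0)$ with $\|x^*\|\le R_x$ and $\|y^*\|\le R_y$. The restricted gap is
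\[
\Delta_R(x,y):=\max_{\|y'\|\le R_y}F(x,y')-\min_{\|x'\|\le R_x}F(x',y).
\]
\end{definition}

\begin{corollary}\label{cor:cc}
For all $T,p\ge1$ there is a random problem in $\cQ_0(L_x,L_y,L_{xy},R_x,R_y)$ on which every quantum algorithm with $T$ rounds of $p$ queries has, with probability at least $0.99$,
\[
\Delta_R(\hat z)\ge\max\Big\{\frac{L_xR_x^2}{32(T+2)^2},\ \frac{L_{xy}R_xR_y}{4(T+2)},\ \frac{L_yR_y^2}{32(T+2)^2}\Big\}.
\]
Thus a restricted gap of $\epsilon$ requires
\[
T+2=\Omega\left(\sqrt{\frac{L_xR_x^2}{\epsilon}}+\frac{L_{xy}R_xR_y}{\epsilon}+\sqrt{\frac{L_yR_y^2}{\epsilon}}\right).
\]
\end{corollary}
\begin{proof}
It suffices to give one instance for each term. Let $B$ be the matrix \eqref{B} of size $\ell=T+2$. Take $x^*=0$, $y^*=R_y\ell^{-1/2}(1,\dots,1)$ and $c=-Mz^*$, with $M$ as specified below. In both instances $a$ and $b$ are multiples of $e_1$, so every $y\in\cH_y^T$ has $y_\ell=0$. The entries of $B(y-y^*)$ then sum to $-y_\ell^*$, which gives $\|B(y-y^*)\|\ge R_y/\ell$.

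The problem $F_U$ has the same Lipschitz constants and the same norms of $x^*$ and $y^*$. We apply \eqref{lift2} to the modified output $(0,\hat y)$, with $\gamma\cond(C_M)\le3$ and $n$ large.

For the middle term, let $P=Q=0$, $A=\frac{L_{xy}}2B$ and $\cE=\|\nabla F\|^2$. On $F_U$ we get
\[
\Delta_R(\hat z)\ge R_x\|\nabla F_U(0,\hat y)\|\ge\frac{R_x}{2}\cdot\frac{L_{xy}R_y}{2\ell}.
\]
For the last term, let $P=L_xI$, $A=0$, $Q=\frac{L_y}4B^\top B$ and $\cE=\Delta$. On $F_U$ we get
\[
\Delta_R(\hat z)\ge\Delta(0,\hat y)\ge\frac14\cdot\frac{L_yR_y^2}{8\ell^2}.
\]
The first term follows by exchanging the players.
\end{proof}

\begin{remark}
The bound is tight. It is attained by the accelerated mirror-prox method \cite{CLO}, after $x$ and $y$ are rescaled so that both radii equal one.
\end{remark}

\section{Conclusion}\label{sec:end}
For quadratic saddle point problems, the linear span model gives the exact dimension-free round complexity of quantum algorithms. The lower bounds of \cite{ZHZ} thus survive randomization, parallel queries and superposition, and the Chebyshev iteration is exactly optimal for the bilinear class and for linear systems. Two questions remain open. For bounded error probability, we have not proved the factor $\ln(1/\epsilon)$ in dimensions between $K$ and roughly $(K\ln(1/\epsilon))^3$. We also do not know whether the factor two in Remark \ref{rem:digital} can be removed for quantum oracles that round their answers.

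\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
We use the following standard facts \cite{GW}. The irreducible representations $\cV_\lambda$ of $\Un$ are indexed by the nonincreasing vectors $\lambda\in\mathbb Z^n$. We write $d_\lambda=\dim\cV_\lambda$. The symmetric power $\cS=\mathrm{Sym}^m(\C^n)$ is irreducible and has dimension $\binom{n+m-1}{m}$. Its action, denoted by $\pi$, satisfies $\pi(g)v^{\otimes m}=(gv)^{\otimes m}$.
\begin{itemize}
\item \emph{Branching rule.} The restriction of $\cV_\lambda$ to $\mathsf U(n-1)$ is the direct sum of the $\cV_{\lambda'}$ with $\lambda_1\ge\lambda_1'\ge\lambda_2\ge\dots\ge\lambda'_{n-1}\ge\lambda_n$.
\item \emph{Pieri rule.} The product $\cV_\lambda\otimes\cS$ is the direct sum, without repetition, of the $\cV_\nu$ with $\nu_1\ge\lambda_1\ge\nu_2\ge\dots\ge\nu_n\ge\lambda_n$ and $\sum_i(\nu_i-\lambda_i)=m$. We then write $\lambda\to\nu$.
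\end{itemize}

We call a state of the form \eqref{state} a \emph{process} if each of its rounds multiplies by \eqref{phase}, with matrices $W_t(\omega)$ of rank at most $s$. The numbers of rounds and links may be arbitrary.

\subsection*{Step 1: the representations that queries can reach}
The group acts on $L^2(\Un)$ by right translation, $(\varrho(h)f)(g)=f(gh)$. Call a bounded measurable function \emph{$k$-local} if, for some subspace of $\C^n$ of dimension at most $k$, it is fixed by $\varrho(h)$ for all $h$ that fix this subspace pointwise. Let $\cL_k\subseteq L^2(\Un)$ be the closed span of the $k$-local functions. Call $\lambda$ \emph{$k$-thin} if it has at most $k$ positive entries and at most $k$ negative entries.

\begin{lemma}\label{lem:thin}
(a) The space $\cL_k$ is invariant under $\varrho$, and it contains a copy of $\cV_\lambda$ only if $\lambda$ is $k$-thin.

(b) The state of a process with $r$ rounds, as a function of one link with the other links fixed, belongs to $\cL_{rs}\otimes\cK$.
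\end{lemma}
\begin{proof}
(a) A right translate of a $k$-local function is $k$-local, which gives the invariance. If $k\ge n$, every $\lambda$ is $k$-thin, so let $k<n$. A $k$-local function is fixed by a conjugate of $\mathsf U(n-k)$, and so is its projection onto each isotypic component. By the branching rule, one restriction lowers the number of positive entries by at most one, and likewise the number of negative entries. If $k$ restrictions of $\cV_\lambda$ produce the trivial representation, then $\lambda$ is $k$-thin.

(b) The initial state is constant in the link $g$. For fixed $\omega$, the function $g\mapsto\exp(i\re\tr(gW_t(\omega)))$ depends only on the restriction of $g$ to the range of $W_t(\omega)$. It is therefore $s$-local, and multiplication by it maps $\cL_k$ into $\cL_{k+s}$. Apply this for each $\omega$, using $\cL_k\otimes\cK=L^2(\Omega;\cL_k\otimes\cW)$. All other operations act on $\cK$ alone.
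\end{proof}

Put $\beta=(m+1)^{2k}$. We need two counts:
\begin{equation}\label{count}
\#\{\nu:\lambda\to\nu\}\le\beta\ \text{ for each $k$-thin }\lambda,\qquad \#\{k\text{-thin }\lambda:\lambda\to\nu\}\le\beta\ \text{ for each }\nu .
\end{equation}
For the first, $\nu_i\ne\lambda_i$ is possible only if $i=1$ or $\lambda_{i-1}>\lambda_i$. There are at most $2k+1$ such indices. The differences $\nu_i-\lambda_i$ lie in $\{0,\dots,m\}$ and sum to $m$, so $2k$ of them determine $\nu$. For the second, a $k$-thin $\lambda$ vanishes outside its first $k$ and last $k$ positions, and in each of these it has at most $m+1$ possible values.

Neither count depends on the size of the entries of $\lambda$. This is why unlimited precision does not help the algorithm.

\subsection*{Step 2: one operator dominates all invariant tests}
A \emph{test} on a Hilbert space $\cK$ is a bounded positive operator $Y$ on $\cK\otimes\cS$ whose partial trace satisfies $\tr_\cS Y\preceq I$.

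\begin{lemma}\label{lem:dom}
There is a test $Z$ on $\cL_k$ with the following property. For any separable $\cK$, every test $Y$ on $\cL_k\otimes\cK$ that commutes with all $\varrho(h)\otimes I_\cK\otimes\pi(h)$ satisfies
\[
Y\preceq\beta^2\,Z\otimes I_\cK .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:thin}(a), $\cL_k=\bigoplus_\lambda\cV_\lambda\otimes\cM_\lambda$, where $\lambda$ is $k$-thin and the group acts trivially on $\cM_\lambda$. For $\lambda\to\nu$, let $\Pi_{\lambda\nu}$ be the orthogonal projection of $\cL_k\otimes\cS$ onto the subspace $\cV_\nu\otimes\cM_\lambda$ of $(\cV_\lambda\otimes\cS)\otimes\cM_\lambda$. These projections are mutually orthogonal and sum to the identity. Define
\[
Z=\frac1\beta\sum_{\lambda\to\nu}\frac{d_\lambda}{d_\nu}\,\Pi_{\lambda\nu}.
\]
The space $\cV_\lambda$ occurs in the product of $\cV_\nu$ with the dual of $\cS$. Hence $d_\lambda/d_\nu\le\dim\cS$, and $Z$ is bounded. By Schur's lemma, $\tr_\cS\Pi_{\lambda\nu}$ is $d_\nu/d_\lambda$ times the projection onto $\cV_\lambda\otimes\cM_\lambda$. The first count in \eqref{count} now shows that $Z$ is a test.

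Extend each $\Pi_{\lambda\nu}$ by $I_\cK$. Since $Y$ commutes with the group action, it preserves each isotypic component, that is, the range of each $\sum_\lambda\Pi_{\lambda\nu}$. By the Cauchy--Schwarz inequality and the second count in \eqref{count}, every vector $\Phi$ satisfies
\begin{equation}\label{pinch}
\langle\Phi,Y\Phi\rangle=\sum_\nu\Big\|\sum_\lambda Y^{1/2}\Pi_{\lambda\nu}\Phi\Big\|^2\le\beta\sum_{\lambda\to\nu}\langle\Phi,\Pi_{\lambda\nu}Y\Pi_{\lambda\nu}\Phi\rangle .
\end{equation}
By Schur's lemma again, $\Pi_{\lambda\nu}Y\Pi_{\lambda\nu}=I_{\cV_\nu}\otimes Y_{\lambda\nu}$ for a positive operator $Y_{\lambda\nu}$ on $\cM_\lambda\otimes\cK$.

Take a unit vector $\xi\in\cM_\lambda\otimes\cK$, and compress $Y$ to the finite-dimensional space $\cV_\lambda\otimes\xi\otimes\cS$. The trace of this compression is at most $d_\lambda$, because $\tr_\cS Y\preceq I$. It is at least $d_\nu\langle\xi,Y_{\lambda\nu}\xi\rangle$, because the space contains $\cV_\nu\otimes\xi$ and $Y$ is positive. Thus $\Pi_{\lambda\nu}Y\Pi_{\lambda\nu}\preceq(d_\lambda/d_\nu)\Pi_{\lambda\nu}$. Substituting into \eqref{pinch} completes the proof.
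\end{proof}

\subsection*{Step 3: removing one link and one round}
For a process $\psi(U)$ with $r$ rounds and $r+1$ links, and a test $Y$ on its state space, define
\[
\mathrm{val}(\psi,Y)=\E_U\big\langle\psi(U)\otimes v_{r+1}^{\otimes m},\ Y\big(\psi(U)\otimes v_{r+1}^{\otimes m}\big)\big\rangle .
\]
We prove by induction on $r$, for all processes and all tests, that
\begin{equation}\label{ind}
\mathrm{val}(\psi,Y)\le(m+1)^{2sr(r+1)}/\dim\cS .
\end{equation}

If $r=0$, the state $\psi$ is fixed and $v_1$ is uniform on the sphere. Since $\cS$ is irreducible, $\E\,v_1^{\otimes m}(v_1^{\otimes m})^\dagger=I/\dim\cS$. Hence $\mathrm{val}(\psi,Y)=\langle\psi,(\tr_\cS Y)\psi\rangle/\dim\cS\le1/\dim\cS$.

Let $r\ge1$ and $k=rs$. Write $U=(U',g)$, where $g=U_{r+1}$. Then $v_{r+1}=gv_r$, and $v_r$ depends only on $U'$. Let $\Psi(U')\in L^2(\Un)\otimes\cK$ be the function $g\mapsto\psi(U',g)$. By Lemma \ref{lem:thin}(b), it lies in $\cL_k\otimes\cK$.

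On $L^2(\Un)\otimes\cK\otimes\cS$, let $\widetilde Y$ be multiplication by the operator-valued function $\widetilde Y(g)=\pi(g)^\dagger Y\pi(g)$. It is a test, since $\tr_\cS\widetilde Y(g)=\tr_\cS Y$. It commutes with $\varrho(h)\otimes I_\cK\otimes\pi(h)$, since $\widetilde Y(g)\pi(h)=\pi(h)\widetilde Y(gh)$. Its compression to $\cL_k\otimes\cK\otimes\cS$ has the same two properties. Extend the operator $Z$ of Lemma \ref{lem:dom} by zero on the orthogonal complement of $\cL_k$, and put $Y'=Z\otimes I_\cK$. This is a test on $L^2(\Un)\otimes\cK$, and
\begin{equation}\label{step}
\mathrm{val}(\psi,Y)=\E_{U'}\big\langle\Psi\otimes v_r^{\otimes m},\widetilde Y(\Psi\otimes v_r^{\otimes m})\big\rangle\le\beta^2\,\E_{U'}\big\langle\Psi\otimes v_r^{\otimes m},Y'(\Psi\otimes v_r^{\otimes m})\big\rangle .
\end{equation}

The phase \eqref{phase} is a product over the links. One round therefore equals $O'(U')\widehat O$. Here $O'(U')$ contains the first $r$ links and acts on $\cK$ alone. The factor $\widehat O$ multiplies by $\exp(i\re\tr(gW_{r+1}(\omega)))$, and it is a fixed unitary on $L^2(\Un)\otimes\cK$. Thus
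\[
\Psi(U')=V_rO'(U')\Psi'(U'),\qquad \Psi'(U')=(\widehat OV_{r-1})O'(U')\cdots(\widehat OV_1)O'(U')\,\widehat O(1\otimes\psi_0).
\]
The state $\Psi'$ is a process with $r-1$ rounds and $r$ links, whose workspace is $L^2(\Un)\otimes\cW$. The unitary $V_rO'(U')$ acts on $\cK$ alone, so it commutes with $Y'$. We may therefore replace $\Psi$ by $\Psi'$ on the right side of \eqref{step}. This gives
\[
\mathrm{val}(\psi,Y)\le(m+1)^{4rs}\,\mathrm{val}(\Psi',Y').
\]
Since $4rs+2s(r-1)r=2sr(r+1)$, the induction hypothesis yields \eqref{ind}.

Finally, let $\Gamma$ be the measurement that outputs $\zeta$. The operator $Y=\int\Gamma(d\zeta)\otimes\zeta^{\otimes m}(\zeta^{\otimes m})^\dagger$ is a test, and $\mathrm{val}(\psi,Y)=\E|\zeta^\dagger v_{T+1}|^{2m}$. Inequality \eqref{ind} with $r=T$ proves Lemma \ref{lem:chain}.\qed

\section{Proof of Lemma \ref{lem:hook}}\label{app:hook}
Let $\Pi$ be the orthogonal projection of $L^2(\Un)$ onto the closed span of the matrix coefficients of those $\cV_\lambda$ that are not $k$-thin. We apply it entrywise to vectors and matrices.

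\emph{The mean output is annihilated by $\Pi$.} As in Lemma \ref{lem:phase}, the phase of one query depends on $U$ through a term $\re\tr(UW)$ with $W$ of rank at most two. By Lemma \ref{lem:thin}(b), the final state $\psi$ lies in $\cL_{2N}\otimes\cK$. For any Borel set $S$, the bounded function
\[
U\mapsto\Pr(\hat z\in S\mid U)=\langle\psi(U),\Gamma(S)\psi(U)\rangle
\]
is therefore an $L^1$ limit of linear combinations of $4N$-local functions. Matrix coefficients are bounded, so by Lemma \ref{lem:thin}(a) this function is annihilated by $\Pi$.

If $\E\|\hat y\|^2=\infty$, there is nothing to prove. Otherwise, approximating $\hat y$ in $L^2$ by simple functions shows that $\Pi\,\E[\hat y\mid U]=0$. Jensen's inequality gives
\begin{equation}\label{bias}
\E\|\hat y-y^*\|^2\ge\E\big\|\E[\hat y\mid U]-y^*\big\|^2\ge\E\|\Pi y^*\|^2 .
\end{equation}

\emph{The projection of a power of $U$.} Let $j\ge1$, and let $\rho_l$ be the representation indexed by $(j-l,1,\dots,1,0,\dots,0)$, with $l$ ones after the first entry. The Murnaghan--Nakayama rule \cite{Mac} states that
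\[
\tr U^j=\sum_{l=0}^{\min\{j,n\}-1}(-1)^l\tr\rho_l(U).
\]
For a skew-Hermitian $X$, replace $U$ by $Ue^{tX}$ and differentiate at $t=0$. This gives
\[
j\tr(U^jX)=\sum_l(-1)^l\tr\big(\rho_l(U)\,d\rho_l(X)\big).
\]
By Schur orthogonality, the terms on the right are orthogonal, and the $l$th has squared $L^2$ norm $\|d\rho_l(X)\|_F^2/\dim\rho_l$.

Sum these squared norms over a Frobenius orthonormal basis of the skew-Hermitian matrices. The result is the Casimir eigenvalue $\sum_i\lambda_i(\lambda_i+n+1-2i)$ of $\rho_l$, which equals $j(n+j-1-2l)$. The same basis is a complex orthonormal basis of $\C^{n\times n}$. Moreover, $\rho_l$ fails to be $k$-thin exactly when $l\ge k$. For $j>k$ we conclude that
\[
\E\|\Pi U^j\|_F^2=\sum_{l=k}^{\min\{j,n\}-1}\frac{n+j-1-2l}{j}=\frac{(j-k)(n-k)}{j}.
\]
The projection $\Pi$ commutes with conjugation of $U$ by permutation matrices, so all columns contribute equally. Hence
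\[
\E\|\Pi U^je_1\|^2=(1-k/j)(1-k/n).
\]
The entries of $U^{-j}$ are the complex conjugates of those of $U^j$. Passing to the dual representation preserves thinness, so the same formula holds for $U^{-j}$.

Different powers of $U$ involve representations with different values of $\sum_i\lambda_i$, so their projections are orthogonal. Inserting $y^*=\sum_jq^{|j|}U^je_1$ into \eqref{bias} gives the first inequality of the lemma. For the second, keep the terms with $j\ge2k$, for which $1-k/j\ge1/2$, and use $1/(1-q^2)\ge\sigma^2/2$.\qed

\section{Proof of Theorem \ref{thm:dim}(b)}\label{app:bounded}
Decreasing $L_x,L_y,L_{xy}$ only shrinks the class. We may therefore use the instance of Lemma \ref{lem:hook} with $\chi$ replaced by $\min\{\chi,n^2\}$. Then $3\le\chi\le n^2$ and $\sqrt\chi=\Omega(\min\{n,K\})$.

\emph{A fourth moment bound.} Put $X=(\sum_jq^{|j|}U^j)^2$. Then $0\preceq X\preceq\chi I$, $\|y^*\|^2=e_1^\dagger Xe_1$ and $\E\tr X=n\sigma^2$. The law of $X$ is invariant under unitary conjugation, so $e_1$ may be replaced by a uniform unit vector. This gives
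\[
\E\|y^*\|^4=\frac{\E(\tr X)^2+\E\tr X^2}{n(n+1)}.
\]
The eigenvalues of $U$ form a determinantal process with a Hermitian kernel \cite{Meckes}. Their two-point intensity is thus at most the product of their one-point intensities, and so $\E(\tr X)^2\le(\E\tr X)^2+\E\tr X^2$. We also have $\E\tr X^2\le\chi n\sigma^2$, and $\chi/n\le\sqrt\chi\le2\sigma^2$ by \eqref{sigma}. Therefore
\[
\E\|y^*\|^4\le\sigma^4+2\chi\sigma^2/n\le5\sigma^4 .
\]

\emph{From bounded error probability to mean-square error.} One run of the algorithm returns a point within $r:=(10^{-3}\cD(0)/\mu_y)^{1/2}$ of $y^*$ with probability at least $2/3$. Make $R$ independent runs. For a sufficiently large absolute constant $R$, more than half of them succeed, except with probability at most $10^{-5}$.

Following \cite{NY}, select the output that is the center of the smallest ball containing more than half of the outputs. When more than half of the runs succeed, this ball has radius at most $2r$ and contains a successful output. Its center is then within $3r$ of $y^*$. Let $\hat y$ be the projection of the selected point onto the ball $\{\|y\|^2\le500\sigma^2\}$.

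If $y^*$ lies outside this ball, then $\|\hat y-y^*\|^2\le4\|y^*\|^2\le4\|y^*\|^4/(500\sigma^2)$. If $y^*$ lies inside it, the squared error is at most $9r^2$ when more than half of the runs succeed, and at most $2000\sigma^2$ otherwise. By the fourth moment bound and \eqref{sigma},
\[
\E\|\hat y-y^*\|^2\le(0.04+0.018+0.02)\,\sigma^2<\sigma^2/8 .
\]
The new algorithm makes $RN$ queries. By Lemma \ref{lem:hook}, either $RN>n/8$ or $q^{16RN}\le1/2$. In the second case, $\ln(1/q)\le2/(\sqrt\chi-1)$ gives $RN\ge(\sqrt\chi-1)(\ln2)/32$. In both cases $N=\Omega(\min\{n,K\})$.\qed

\end{document}
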